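\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\dt}{\mathrm{det}}

\title{Sharp Derandomization Rates for Linear Sketching of Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare randomized and deterministic recovery from non-adaptive linear measurements, allowing any bounded convex class, any Banach norm, and nonlinear decoders. We prove that if randomized sketches with $n$ measurements have error $O(n^{-\alpha})$ for some $\alpha>1$, then deterministic sketches have error $O(n^{1/2-\alpha})$ on all inputs at once. The previous general bound lost a factor $n$ in place of $\sqrt n$. For $\alpha\le 1$, a randomized convergence rate $\alpha$ implies no positive deterministic rate. More precisely, the possible pairs of a randomized rate $a$ and a deterministic rate $b$ are exactly those with $0\le b\le a\le\max\{1,b+1/2\}$. This settles the open problem of determining the gain of randomization for non-adaptive algorithms. The proof rests on two dimension-free inequalities. The first bounds metric entropy by randomized sketching errors. The second builds a linear encoder for any convex function class of small uniform entropy, and gives a converse to Carl's inequality with the optimal exponent.
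\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Banach spaces, let $S:X\to Y$ be a bounded linear operator, and let $F\subset X$ be a nonempty bounded convex set. We wish to learn $Sf$ for an unknown $f\in F$ from $n$ linear measurements chosen in advance. A \emph{sketch} of size $n$ is a pair $(N,D)$, consisting of a bounded linear encoder $N:X\to\R^n$ and a Borel decoder $D:\R^n\to Y$. Two kinds of guarantee are common in compressed sensing and sketching.
\begin{itemize}
\item A \emph{for-all} guarantee asks one sketch to work on every input. The optimal error is
\[
e_n^{\dt}:=\inf_{(N,D)}\ \sup_{f\in F}\ \|Sf-D(Nf)\|_Y .
\]
\item A \emph{for-each} guarantee lets the sketch be drawn at random, independently of the input.\footnote{As usual, the error is required to be jointly measurable in the random seed $\omega$ and the input $f$.} The optimal error is
\[
e_n^{\ran}:=\inf_{(N_\omega,D_\omega)}\ \sup_{f\in F}\ \E_\omega\|Sf-D_\omega(N_\omega f)\|_Y .
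\]
\end{itemize}
Clearly $e_n^{\ran}\le e_n^{\dt}$. Only the first guarantee automatically remains valid when the input depends on the sketch. To compare the two, define the convergence rates
\[
\alpha^{\dt}:=\sup\{a\ge0:e_n^{\dt}=O(n^{-a})\},\qquad
\alpha^{\ran}:=\sup\{a\ge0:e_n^{\ran}=O(n^{-a})\}.
\]
The difference $\alpha^{\ran}-\alpha^{\dt}$ is called the \emph{gain of randomization}.

Math\'e \cite{mathe} and Heinrich \cite{heinrich} showed that the gain equals $1/2$ for certain Sobolev embeddings into $L^\infty$. In the other direction, Krieg, Novak, and Ullrich \cite{knu} proved for symmetric $F$ that
\begin{equation}\label{eq:knu}
e_{2n}^{\dt}\le Cn\Bigl(\prod_{k=0}^{n-1}e_k^{\ran}\Bigr)^{1/n},
\end{equation}
so the gain is at most $1$. Non-symmetric sets are studied in \cite{knu,knu2}. Inequality \eqref{eq:knu} also holds when the randomized algorithm chooses its measurements adaptively, and adaptive algorithms show that its exponent is optimal in that larger model \cite{knw,kw}. For non-adaptive algorithms the maximal gain was left between $1/2$ and $1$. The survey of Krieg and Ullrich \cite{ku} singles this out as the one unresolved case in their comparison of algorithms based on linear measurements.

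In this paper we determine all possible pairs of rates. We prove that
\begin{equation}\label{eq:region}
\alpha^{\dt}\le\alpha^{\ran}\le\max\Bigl\{1,\ \alpha^{\dt}+\frac12\Bigr\},
\end{equation}
and that there is no other restriction. The maximal gain is therefore $1$, but it drops to $1/2$ as soon as the randomized rate exceeds $1$. The examples with gain $1$ are a short combination of known sketching arguments. Most of our work goes into the upper bound in \eqref{eq:region}.

That bound passes through metric entropy. Carl's inequality \cite{carl} says that a polynomial rate for deterministic sketches implies the same rate for entropy numbers. The classical converse loses a factor $n$ in general Banach spaces \cite[Section 12.3]{pietsch}, and better bounds have relied on the geometry of the space, for example on a Hilbert norm \cite{ptj,lisiegel}. We extend Carl's inequality to randomized sketches and reduce the loss in the converse to $\sqrt n$ in every Banach space.

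Both steps build on earlier ideas. The first uses the geometric superposition of codewords introduced for sparse recovery by Do Ba, Indyk, Price, and Woodruff \cite{dipw}. The second optimizes a Gaussian complexity over Euclidean norms. Its closest predecessor is the work of Dadush, Nikolov, Talwar, and Tomczak-Jaegermann \cite{dntt}, who approximate vector balancing constants by such a program, up to factors polylogarithmic in the dimension. The sum of $2/3$-powers of singular values that we use already appears in their dual program. We localize the program, using an offset complexity of the kind studied in \cite{lrs}, and combine it with the linearization from Pisier's $K$-convexity estimate \cite[Chapter 2]{pisier}. The localization is what removes all dependence on the dimension and all logarithms.

Our contributions are as follows.
\begin{itemize}
\item We show that $e_n^{\ran}=O(n^{-\alpha})$ with $\alpha>1$ implies $e_n^{\dt}=O(n^{1/2-\alpha})$. The constant depends only on $\alpha$, and $F$ need not be symmetric.
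\item We realize every pair of rates allowed by \eqref{eq:region}. We also show that the factor $n$ in \eqref{eq:knu} is necessary, up to a logarithm, for non-adaptive algorithms.
\item We prove Carl's inequality for randomized non-adaptive sketches, with no logarithmic loss.
\item We show that a symmetric convex hypothesis class with uniform entropy $O(\varepsilon^{-p})$, $p<1$, is approximated within $\varepsilon$ at every point by a linear model with $O(\varepsilon^{-2p/(2-p)})$ features. The exponent and the restriction $p<1$ are both optimal.
\end{itemize}

Section \ref{sec:main} states the results, and Section \ref{sec:disc} gives examples and a consequence for $n$-widths. Section \ref{sec:proof} derives the main theorems from several auxiliary statements, which are proved in the Appendix.

\section{Main Theoretical Results}\label{sec:main}

We first fix notation and record the classical tools that we use. We then state two entropy inequalities and the comparison of errors that follows from them.

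\subsection{Notation and Mathematical Preliminaries}\label{sec:prelim}

The Euclidean norm is $|\cdot|$, the unit ball of $\ell_p^m$ is $B_p^m$, and $\preceq$ is the order on symmetric matrices. Singular values are listed in nonincreasing order and extended by zeros. A set $K$ is symmetric if $K=-K$. The letter $C$ denotes absolute constants and $C_\alpha$ denotes constants that depend only on $\alpha$. Both may change from line to line.

For a subset $K$ of a seminormed space $Y$, let $\cN(K,Y,r)$ be the least number of closed balls of radius $r$ that cover $K$. If $Y$ is a Banach space and $K$ is symmetric and convex, the Gelfand and Kolmogorov widths of $K$ are
\[
c_n(K):=\inf_{\Phi}\ \sup\{\|y\|_Y:y\in K,\ \Phi y=0\},\qquad
d_n(K):=\inf_{V}\ \sup_{y\in K}\ \operatorname{dist}(y,V).
\]
Here $\Phi:Y\to\R^n$ is bounded and linear, and $V\subset Y$ is a subspace of dimension at most $n$.

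Throughout, $g$ is a standard Gaussian vector in $\R^m$. We use the following facts.
\begin{itemize}
\item \emph{Gaussian Poincar\'e inequality.} A $1$-Lipschitz real function of $g$ has variance at most $1$.
\item \emph{Mehler's formula.} Let $x:\R^m\to\R^m$ be square integrable for the Gaussian measure, with orthogonal Hermite expansion $x=\sum_{j\ge0}x_j$ by degree. For $|\rho|<1$ put $P_\rho x(g):=\E_{g'}\,x(\rho g+\sqrt{1-\rho^2}\,g')$, where $g'$ is an independent copy of $g$. Then $P_\rho x=\sum_j\rho^jx_j$.
\item \emph{Gordon's inequality} \cite{gordon}. If $\Omega$ is a nonempty closed subset of the unit sphere of $\R^m$ and $G$ is an $n\times m$ standard Gaussian matrix, then
\begin{equation}\label{eq:gordon}
\E\min_{v\in\Omega}|Gv|\ge\frac{n}{\sqrt{n+1}}-\E\max_{v\in\Omega}\langle g,v\rangle .
\end{equation}
\end{itemize}
Mutual information $\mathsf I$ and differential entropy $\mathsf h$ are measured in nats. We also use Fano's inequality and the lower semicontinuity of $\mathsf I$ under weak convergence of joint laws.

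\subsection{Metric Entropy and Linear Encoders}

\begin{assumption}\label{a:ran}
There are $L>0$ and $\alpha>0$ such that $e_n^{\ran}\le L(n+1)^{-\alpha}$ for all $n\ge0$.
\end{assumption}

Measurements are exact real numbers and decoders may be discontinuous, so this assumption does not obviously limit the number of bits needed to describe $Sf$. The first theorem shows that for convex classes it does.

\begin{theorem}\label{thm:entropy}
Under Assumption \ref{a:ran},
\[
\log_2\cN(S(F),Y,r)\le(C_\alpha L/r)^{1/\alpha}\qquad\text{for all }r>0 .
\]
\end{theorem}

For the reverse direction we need only the uniform entropy of statistical learning theory, which can be much smaller than the entropy in the supremum norm.

\begin{assumption}\label{a:unif}
The set $K$ is a nonempty symmetric convex class of real functions on a set $\Z$. There are $L>0$ and $\alpha>1$ such that, for every finitely supported probability measure $\mu$ on $\Z$,
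\[
\log_2\cN(K,L^2(\mu),r)\le(L/r)^{1/\alpha}\qquad\text{for all }r>0 .
\]
\end{assumption}

For $r>L$ the assumption says that one ball covers $K$. Taking $\mu$ to be a point mass and using symmetry gives $\|f\|_\infty\le L$ for every $f\in K$.

\begin{theorem}\label{thm:features}
Under Assumption \ref{a:unif}, the following statements hold.
\begin{itemize}
\item[(1)] For every $r>0$,
\[
\log_2\cN(K,\ell_\infty(\Z),r)\le(C_\alpha L/r)^{1/(\alpha-1/2)} .
\]
\item[(2)] For every $n\ge1$ there are a linear map $\Phi:\ell_\infty(\Z)\to\R^n$ and a feature map $\psi:\Z\to\R^n$ such that
\[
\sup_{f\in K}\ \sup_{\zeta\in\Z}\ \bigl|f(\zeta)-\langle\Phi f,\psi(\zeta)\rangle\bigr|\le C_\alpha L\,n^{1/2-\alpha}.
\]
Each coordinate of $\Phi$ is a finite linear combination of point evaluations.
\end{itemize}
\end{theorem}

No structure is imposed on $\Z$, and the constants do not depend on its size. With $p=1/\alpha$, part (2) gives the feature count announced in the introduction.

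\subsection{Randomized and Deterministic Errors}

The two entropy inequalities combine to give our derandomization theorem.

\begin{theorem}\label{thm:derand}
If Assumption \ref{a:ran} holds with $\alpha>1$, then
\[
e_n^{\dt}\le C_\alpha L\,(n+1)^{1/2-\alpha}\qquad\text{for all }n\ge0 .
\]
\end{theorem}

Under the same assumption, \eqref{eq:knu} gives only the order $n^{1-\alpha}$. The next theorem shows that the exponent $1/2-\alpha$ and the threshold $1$ are both optimal.

\begin{theorem}\label{thm:region}
Let $a,b\in[0,\infty)$. There is a problem $(S,F)$ with $\alpha^{\ran}=a$ and $\alpha^{\dt}=b$ if and only if
\[
b\le a\le\max\{1,\ b+1/2\}.
\]
Every such pair is realized by the identity on $c_0$ and a compact symmetric convex set $F$. Moreover, $\alpha^{\ran}=\infty$ if and only if $\alpha^{\dt}=\infty$.
\end{theorem}

Thus the largest gain among problems with randomized rate $a$ is $a$ when $a\le1$, and $1/2$ when $a>1$.

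\begin{remark}
Theorems \ref{thm:entropy} and \ref{thm:derand} remain true if the randomized error bound is required only with probability $2/3$ for each input. The proof of Proposition \ref{prop:packing} uses nothing more. Our results concern the number of measurements, and we make no claim about the time needed to construct the deterministic sketch. We also leave open whether Theorem \ref{thm:derand} extends to adaptive randomized algorithms.
\end{remark}

\section{Discussion and Examples}\label{sec:disc}

This section describes the classes on which randomization helps most and then applies Theorem \ref{thm:features} to $n$-widths. The proofs are in Appendix \ref{app:disc}.

\subsection{Sparse Signals with Dense Perturbations}

For integers $1\le\ell\le m/2$, consider the identity on $\ell_\infty^m$ and the class
\[
V_{\ell,m}:=B_1^m+\sqrt{\ell/m}\;B_2^m .
\]
The second summand is small in the Euclidean norm when $m\gg\ell$. A perturbation from it can cancel the measurements of a spike if it is chosen with knowledge of the encoder. A perturbation chosen in advance averages out under random signs.

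The next proposition makes this precise. Its three parts adapt, in order, a null space argument \cite{cdd}, point queries by incoherent matrices \cite{nnw}, and CountSketch \cite{ccf}.

\begin{proposition}\label{prop:block}
The errors for $F=V_{\ell,m}$ satisfy the following bounds.
\begin{itemize}
\item[(1)] $e_\ell^{\dt}\ge1/2$.
\item[(2)] $e_n^{\dt}\le4\sqrt{\ell\ln m/n}$ for all $n\ge1$.
\item[(3)] $e_n^{\ran}\le8\bigl(1/k+\sqrt{\ell/(mk)}\bigr)$ for all integers $k\ge1$ and $n\ge19k\ln m$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:gap}
For $n\ge2$, the class $V_{2n,2n^2}$ has $e_{2n}^{\dt}\ge1/2$ and $e_j^{\ran}\le C\ln n/(j+1)$ for $0\le j\le n$. Consequently, the factor $n$ in \eqref{eq:knu} cannot be replaced by $o(n/\ln n)$, even for non-adaptive algorithms.
\end{corollary}

Products of these sets give single problems with extremal convergence rates.

\begin{proposition}\label{prop:product}
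For every $b\ge0$ there is a compact symmetric convex set $F_b\subset c_0$ for which the identity on $c_0$ has $\alpha^{\dt}=b$ and $\alpha^{\ran}\ge\max\{1,b+1/2\}$.
\end{proposition}

\subsection{Linear Models for Convex Classes}

Theorem \ref{thm:features} compares linear approximation with arbitrary compression. If the elements of a symmetric convex set can be encoded by $n$ bits with error $O(n^{-\alpha})$, where $\alpha>1$, then $n$ linear measurements or $n$ basis vectors lose at most a factor of order $\sqrt n$.

\begin{corollary}\label{cor:widths}
Let $K$ be a nonempty symmetric convex subset of a Banach space $Y$. Suppose that $\alpha>1$ and $\log_2\cN(K,Y,r)\le(L/r)^{1/\alpha}$ for all $r>0$. Then
\[
\max\{c_n(K),d_n(K)\}\le C_\alpha L\,(n+1)^{1/2-\alpha}\qquad\text{for all }n\ge0 .
\]
\end{corollary}

For Sobolev embeddings on an interval, the orders of these widths are known to change form at smoothness one; see \cite{vybiral}. Corollary \ref{cor:widths} shows that the bound valid above this threshold holds for all symmetric convex sets.

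\begin{remark}
Theorem \ref{thm:features} fails at $\alpha=1$. Let $K$ consist of the differences of two nondecreasing functions from $[0,1]$ to $[0,1]$. Its uniform entropy is $O(1/r)$ \cite[Theorem 2.7.5]{vw}. It contains all threshold indicators, which are at mutual distance $1$ in the supremum norm. If a finite-dimensional space approximated $K$ within $1/3$, that space would contain an infinite bounded $1/3$-separated set, which is impossible.

The exponent in Theorem \ref{thm:features}(2) is also optimal. For $\alpha>1$ and $b>\alpha-1/2$, the set $F_b$ satisfies Assumption \ref{a:unif} by Theorem \ref{thm:entropy}, while its deterministic rate is $b$.
\end{remark}

\section{Proof of the Main Theorems}\label{sec:proof}

We state the auxiliary results first and prove them in Appendix \ref{app:aux}. The first one passes from a Gelfand width to a sketch with a measurable decoder.

\begin{lemma}\label{lem:decoder}
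If $A:=\overline{S(F)}$ is compact, then $e_n^{\dt}\le c_n(A-A)$.
\end{lemma}

The next lemma limits the information that $n$ real numbers carry about the leading term of a random geometric series. It is a form of the known relation between the projection entropy and the dimension of a self-similar measure \cite{fenghu}, and we include a direct proof.

\begin{lemma}\label{lem:info}
Let $a_1,\dots,a_q\in\R^n$ and $0<\tau<1$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{1,\dots,q\}$, and put $Z:=\sum_{j\ge0}\tau^ja_{\xi_j}$. Then $\mathsf I(\xi_0;Z)\le n\ln(1/\tau)$.
\end{lemma}

A convex class contains such series after normalization. This gives a packing bound.

\begin{proposition}\label{prop:packing}
Let $0<\delta\le\Delta$, and let $f_1,\dots,f_q\in F$ satisfy $\delta\le\|Sf_i-Sf_j\|_Y\le\Delta$ for $i\ne j$. If $e_n^{\ran}<\delta/12$, then
\[
\log_2q\le\tfrac32\bigl(n\log_2(4\Delta/\delta)+1\bigr).
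\]
\end{proposition}

For example, error below $1/12$ on $B_1^m$ in $\ell_\infty^m$ requires $n\ge\frac13\log_2m-\frac12$. A lower bound of order $\sqrt{\log m}$ in this model was proved in \cite{knw}.

We turn to the construction of encoders. The following lemma says that a Gaussian vector cannot be quantized well in more directions than there are bits, up to a factor of two.

\begin{lemma}\label{lem:quant}
Let $\Gamma$ be an $m\times m$ matrix with singular values $s_j$, and let $k\ge1$ be an integer. If a random vector $Q$ takes at most $2^k$ values, then $\E|\Gamma g-Q|^2\ge\sum_{j>2k}s_j^2$.
\end{lemma}

It follows that a map into a convex set of small entropy has a linear part with rapidly decaying singular values. This is the only step that uses $\alpha>1$.

\begin{lemma}\label{lem:spectral}
Let $\alpha>1$ and $\Lambda>0$. Let $U\subset\R^m$ be compact, symmetric, and convex, with $\log_2\cN(U,\ell_2^m,r)\le(\Lambda/r)^{1/\alpha}$ for all $r>0$. Let $x:\R^m\to U$ be measurable with $\E|x(g)|^2\le1$. Then the singular values $s_j$ of $\Gamma:=\E[x(g)g^\top]$ satisfy
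\[
\sum_js_j^{2/3}\le C_\alpha\Lambda^{2/(3\alpha)} .
\]
\end{lemma}

For a compact convex set $U\subset\R^m$ that contains $0$, define the offset Gaussian complexity
\[
\Psi(U):=\E\max_{z\in U}\Bigl\{\langle g,z\rangle-\frac12|z|^2\Bigr\}.
\]
Let $\mathcal B$ be the set of invertible $m\times m$ matrices whose rows have Euclidean norm at most $1$. Every $B\in\mathcal B$ defines a Euclidean norm that dominates the supremum norm:
\begin{equation}\label{eq:dominate}
\|y\|_\infty\le|B^{-1}y|,\qquad y\in\R^m .
\end{equation}
The central proposition selects one of these norms in which $K$ has small offset complexity.

\begin{proposition}\label{prop:position}
Let $K\subset\R^m$ be compact and satisfy Assumption \ref{a:unif} with $\Z=\{1,\dots,m\}$. For every $u>0$ there is $B\in\mathcal B$ such that
\[
\Psi(uB^{-1}K)\le C_\alpha\bigl((uL)^{2/(3\alpha)}+(uL)^{1/\alpha}\bigr).
\]
\end{proposition}

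Gaussian measurements in this norm provide the encoder.

\begin{proposition}\label{prop:finite}
For $K$ as in Proposition \ref{prop:position} and every $n\ge0$, there is a linear map $\Phi:\R^m\to\R^n$ such that $\|y\|_\infty\le C_\alpha L(n+1)^{1/2-\alpha}$ for all $y\in K\cap\ker\Phi$.
\end{proposition}

With these results in hand, we prove the four theorems.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
A sketch of size $0$ has an output that is independent of the input. Hence $e_0^{\ran}\le L$ implies that $S(F)$ has diameter at most $2L$. Put $r_i:=2^{1-i}L$. One ball of radius $r_0$ covers $S(F)$.

For $i\ge1$ let $n_i:=\lfloor(6\cdot2^i)^{1/\alpha}\rfloor\ge1$. Then $e_{n_i}^{\ran}\le L(n_i+1)^{-\alpha}<r_i/12$. The intersection of $S(F)$ with a ball of radius $r_{i-1}$ has diameter at most $4r_i$. By Proposition \ref{prop:packing}, an $r_i$-separated subset of this intersection has cardinality $q$ with
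\[
\log_2q\le\tfrac32(4n_i+1)\le8n_i .
\]
A maximal such subset is an $r_i$-net of the intersection. Induction on $i$ gives
\[
\log_2\cN(S(F),Y,r_i)\le8\sum_{j=1}^in_j\le C_\alpha2^{i/\alpha}.
\]
For $0<r<2L$, choose $i$ with $r_i\le r<r_{i-1}$. Then $2^i<4L/r$, and the claim follows. For $r\ge2L$ the covering number is $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:features}]
For a nonempty finite set $\Z_0\subset\Z$, let $K_0\subset\ell_\infty(\Z_0)$ be the closure of the set of restrictions of functions in $K$. It is compact and satisfies Assumption \ref{a:unif} with the same $L$ and $\alpha$. By Proposition \ref{prop:finite} and Lemma \ref{lem:decoder}, the identity on $K_0$ has
\[
e_n^{\ran}\le e_n^{\dt}\le2c_n(K_0)\le C_\alpha L(n+1)^{1/2-\alpha}.
\]
Theorem \ref{thm:entropy}, applied with exponent $\alpha-1/2$, yields
\[
\log_2\cN(K_0,\ell_\infty(\Z_0),r)\le(C_\alpha L/r)^{1/(\alpha-1/2)}.
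\]
Any finite subset of $K$ with mutual distances greater than $2r$ keeps this property on some finite $\Z_0$. The logarithm of its cardinality therefore obeys the same bound. A maximal such subset is a $2r$-net of $K$, which proves (1).

For (2), put $\eta:=Ln^{1/2-\alpha}$ and choose a finite $\eta$-net $\{f_i\}\subset K$. Choose points $\zeta_i$ with $|f_i(\zeta_i)|\ge\|f_i\|_\infty-\eta$, and let $\Z_0:=\{\zeta_i\}$. Then
\[
\|f\|_\infty\le\max_{\zeta\in\Z_0}|f(\zeta)|+3\eta,\qquad f\in K.
\]
Proposition \ref{prop:finite} on $\Z_0$ gives a map $\Phi$ of the required form with $\|f\|_\infty\le\varepsilon:=C_\alpha Ln^{1/2-\alpha}$ for $f\in K\cap\ker\Phi$.

Give $\operatorname{span}K$ the norm defined by the Minkowski functional of $K$, and fix $\zeta\in\Z$. Evaluation at $\zeta$ has norm at most $\varepsilon$ on $\operatorname{span}K\cap\ker\Phi$. By the Hahn--Banach theorem, this restriction extends to a functional $\lambda_\zeta$ on $\operatorname{span}K$ of norm at most $\varepsilon$. The functional $f\mapsto f(\zeta)-\lambda_\zeta(f)$ vanishes when $\Phi f=0$, so it equals $\langle\Phi f,\psi(\zeta)\rangle$ for some $\psi(\zeta)\in\R^n$. Since $|\lambda_\zeta(f)|\le\varepsilon$ on $K$, part (2) follows.
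\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:derand}]
By Theorem \ref{thm:entropy}, the set $A:=\overline{S(F)}$ is compact. The symmetric convex set $K:=A-A$ satisfies
\[
\log_2\cN(K,Y,r)\le2\log_2\cN(S(F),Y,r/2)\le(C_\alpha L/r)^{1/\alpha}.
\]
Regard each $y\in Y$ as a function on the unit ball $\Z$ of $Y^*$. Its supremum norm is $\|y\|_Y$, and this dominates all its $L^2(\mu)$ seminorms. Thus $K$ satisfies Assumption \ref{a:unif} with $C_\alpha L$ in place of $L$.

For $n\ge1$, the map $\Phi$ of Theorem \ref{thm:features}(2) has coordinates in $Y^*$, and $\|y\|_Y\le C_\alpha Ln^{1/2-\alpha}$ on $K\cap\ker\Phi$. Also $c_0(K)\le C_\alpha L$. Hence $c_n(K)\le C_\alpha L(n+1)^{1/2-\alpha}$ for all $n\ge0$, and Lemma \ref{lem:decoder} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
We always have $\alpha^{\dt}\le\alpha^{\ran}$. If $\alpha^{\ran}>1$, Theorem \ref{thm:derand} applies with every $\alpha\in(1,\alpha^{\ran})$ and gives $\alpha^{\dt}\ge\alpha^{\ran}-1/2$. This proves necessity and the statement about infinite rates.

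For sufficiency, put $\gamma_j:=2^{-aj-\sqrt j}$ and consider
\[
Q_a:=\prod_{j\ge1}[-\gamma_j,\gamma_j]^{2^j}\subset c_0 .
\]
Reading the first $j$ blocks takes fewer than $2^{j+1}$ measurements and gives error at most $\gamma_{j+1}$. So the deterministic rate of $Q_a$ is at least $a$.

The $2^{2^j}$ vertices of the $j$th block are at mutual distance $2\gamma_j$. By Proposition \ref{prop:packing}, $e_n^{\ran}<\gamma_j/6$ implies $2^j\le3n+3/2$. This fails for $n=2^{j-2}$ and $j\ge3$, so the randomized rate of $Q_a$ is at most $a$. Both rates of $Q_a$ therefore equal $a$.

Now take $F:=F_b\times Q_a$, with $F_b$ from Proposition \ref{prop:product}, and identify $c_0\times c_0$ under the maximum norm with $c_0$. For either kind of error, restriction and concatenation of sketches give
\[
\max\{e_n(F_b),e_n(Q_a)\}\le e_n(F),\qquad e_{2n}(F)\le e_n(F_b)+e_n(Q_a).
\]
Each rate of $F$ is thus the minimum of the corresponding rates of its factors. Since $b\le a\le\max\{1,b+1/2\}$, we obtain $\alpha^{\ran}=a$ and $\alpha^{\dt}=b$.
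\end{proof}

\appendix
\section*{Appendix}

Appendix \ref{app:disc} proves the statements of Section \ref{sec:disc}. Appendix \ref{app:aux} proves the auxiliary results of Section \ref{sec:proof}.

\section{Proofs in Section \ref{sec:disc}}\label{app:disc}

\begin{proof}[Proof of Proposition \ref{prop:block}]
(1) Let $N$ be an $\ell\times m$ matrix and let $P$ be the orthogonal projection onto its row space. Since $\Tr P\le\ell$, some coordinate vector $\mathbf e_i$ satisfies $|P\mathbf e_i|^2=P_{ii}\le\ell/m$. The vector $v:=\mathbf e_i-P\mathbf e_i$ lies in $V_{\ell,m}\cap\ker N$, and $v_i\ge1-\ell/m\ge1/2$. The inputs $v$ and $-v$ have the same measurements, so one of them incurs error at least $1/2$.

(2) Draw $v_1,\dots,v_m$ independently and uniformly from $\{\pm n^{-1/2}\}^n$, and put $t:=2\sqrt{\ln m/n}$. For $i\ne j$, Hoeffding's inequality gives $\mathbb P(|\langle v_i,v_j\rangle|>t)\le2m^{-2}$. There are fewer than $m^2/2$ pairs, so some realization has $|\langle v_i,v_j\rangle|\le t$ for all $i\ne j$. Let $N$ have these columns and decode by $N^\top$. For $x\in V_{\ell,m}$,
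\[
\|x-N^\top Nx\|_\infty\le t\|x\|_1\le t(1+\sqrt\ell)\le4\sqrt{\ell\ln m/n}.
\]

(3) If $k>m$, we can read all coordinates, so assume $k\le m$. Write $x=x'+x''$ with $\|x'\|_1\le1$ and $|x''|\le\sqrt{\ell/m}$. Assign to each coordinate $j$ an independent uniform bucket $h(j)\in\{1,\dots,k\}$ and an independent uniform sign $\sigma_j$. Measure the $k$ signed bucket sums and set
\[
\hat x_i:=\sigma_i\sum_{j:h(j)=h(i)}\sigma_jx_j .
\]
The contribution of $x'$ to $\hat x_i-x_i$ has expected absolute value at most $1/k$. The contribution of $x''$ has second moment at most $\ell/(mk)$. Hence
\[
\E|\hat x_i-x_i|\le\vartheta:=1/k+\sqrt{\ell/(mk)},
\]
and the error exceeds $4\vartheta$ with probability at most $1/4$.

Repeat this independently $r$ times, where $r$ is the least odd integer with $r\ge16\ln m$. Then $r\le19\ln m$. Take coordinatewise medians and truncate them to $[-2,2]$, an interval that contains every $x_i$. By Hoeffding's inequality and a union bound, the error in $\ell_\infty^m$ exceeds $4\vartheta$ with probability at most $me^{-r/8}\le1/m$. It never exceeds $4$, so its expectation is at most $4\vartheta+4/m\le8\vartheta$.
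\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Take $\ell=2n$ and $m=2n^2$ in Proposition \ref{prop:block}. Part (1) gives the deterministic bound. For $0\le j\le n$ put $k:=\lfloor j/(19\ln m)\rfloor\le n$. If $k\ge1$, part (3) gives
\[
e_j^{\ran}\le8\bigl(1/k+1/\sqrt{nk}\bigr)\le16/k .
\]
If $k=0$, the zero estimate gives $e_j^{\ran}\le2$. In both cases $e_j^{\ran}\le C\ln n/(j+1)$. Since $(n!)^{1/n}\ge n/e$, the geometric mean in \eqref{eq:knu} is at most $C\ln n/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:product}]
For $j\ge1$ set
\[
\delta_j:=2^{-bj-\sqrt j},\qquad\ell_j:=2^j,\qquad
m_j:=\begin{cases}2\ell_j,&b\ge1/2,\\ \ell_j^{\,j+1},&b<1/2,\end{cases}
\]
and let $F_b:=\prod_{j\ge1}\delta_jV_{\ell_j,m_j}$. The $j$th block has radius at most $2\delta_j\to0$, so $F_b$ is compact in $c_0$. Restricting a sketch to that block gives $e_{2^j}^{\dt}\ge\delta_j/2$ by Proposition \ref{prop:block}(1). Hence $\alpha^{\dt}\le b$.

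Fix $0<\varepsilon<1/2$, and let $\widetilde O$ hide constants and powers of $\log(1/\varepsilon)$. Call block $j$ \emph{active} if $\delta_j>\varepsilon$. An active block has $j\le\log_2^2(1/\varepsilon)$ and $2^{bj}\le1/\varepsilon$. There are thus $\widetilde O(1)$ active blocks, and each has $\ln m_j=\widetilde O(1)$. We estimate the other blocks by zero, with error at most $2\varepsilon$.

For the deterministic rate we may assume $b>0$. If $b\ge1/2$, reading the active blocks takes $O(\varepsilon^{-1/b})$ measurements. If $b<1/2$, Proposition \ref{prop:block}(2) gives error $4\varepsilon$ on an active block with
\[
\lceil\ell_j(\delta_j/\varepsilon)^2\ln m_j\rceil=\widetilde O\bigl(2^{(1-2b)j}\varepsilon^{-2}\bigr)=\widetilde O(\varepsilon^{-1/b})
\]
measurements. In both cases $\alpha^{\dt}\ge b$.

For the randomized rate, put
\[
k_j:=\bigl\lceil\delta_j/\varepsilon+(\delta_j/\varepsilon)^2\ell_j/m_j\bigr\rceil .
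\]
On each active block, either read all coordinates or apply Proposition \ref{prop:block}(3) with $k=k_j$, whichever is cheaper. The expected error on the block is $O(\varepsilon)$ and the cost is $\widetilde O(\min\{m_j,k_j\})$. Summing the errors of the blocks gives total expected error $\widetilde O(\varepsilon)$.

If $b\ge1/2$, then
\[
\min\{m_j,k_j\}\le3\min\{2^j,\,2^{-2bj}\varepsilon^{-2}\}\le3\varepsilon^{-2/(2b+1)},
\]
so $\alpha^{\ran}\ge b+1/2$. If $b<1/2$, a weighted geometric mean gives
\[
\min\{m_j,k_j\}\le2\varepsilon^{-1}+\min\{\ell_j^{\,j+1},\,\varepsilon^{-2}\ell_j^{-j}\}\le3\varepsilon^{-1-1/(2j+1)}.
\]
For fixed $j_0$, the blocks $j<j_0$ have a total dimension that does not depend on $\varepsilon$. The total cost is therefore $\widetilde O(\varepsilon^{-1-1/(2j_0+1)})$. Since $j_0$ is arbitrary, $\alpha^{\ran}\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:widths}]
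The case $n=0$ holds because $K$ has radius at most $L$. The bound on $c_n(K)$ follows from Theorem \ref{thm:features} as in the proof of Theorem \ref{thm:derand}.

For $d_n(K)$ we use the entropy duality theorem of Artstein, Milman, and Szarek \cite{ams}. It states that there is an absolute constant $C$ such that every linear map $T:\ell_2^m\to Y$ satisfies
\[
\log_2\cN(T^*B_{Y^*},\ell_2^m,r)\le C\log_2\cN(TB_2^m,Y,r/C),\qquad r>0,
\]
where $B_{Y^*}$ is the unit ball of $Y^*$.

Regard $B_{Y^*}$ as a class of functions on $\Z=K$. Let $\mu$ put masses $\mu_i>0$ on $y_1,\dots,y_m\in K$, and define $Tv:=\sum_i\sqrt{\mu_i}\,v_iy_i$. By the Cauchy--Schwarz inequality, $TB_2^m\subset K$. Also $T^*y^*=(\sqrt{\mu_i}\,y^*(y_i))_{i\le m}$. The duality theorem thus shows that $B_{Y^*}$ satisfies Assumption \ref{a:unif} with $C_\alpha L$ in place of $L$.

The encoder from Theorem \ref{thm:features}(2) has the form $y^*\mapsto(y^*(v_1),\dots,y^*(v_n))$ with $v_i\in\operatorname{span}K$. Let $V:=\operatorname{span}\{v_1,\dots,v_n\}$. For $y\in K$, the Hahn--Banach theorem gives
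\[
\operatorname{dist}(y,V)=\sup\{y^*(y):y^*\in B_{Y^*},\ y^*|_V=0\}\le C_\alpha Ln^{1/2-\alpha}.\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:proof}}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:decoder}]
Fix a bounded linear map $\Phi:Y\to\R^n$ and $\eta>0$. Cover $A$ by finitely many closed balls of radius $\eta$ with centers $y_i$, and let $A_i$ be the intersection of $A$ with the $i$th ball. Put $N:=\Phi S$. Define $D(v):=y_i$ for the least $i$ with $v\in\Phi(A_i)$, and $D(v):=0$ if there is none. The sets $\Phi(A_i)$ are compact, so $D$ is Borel.

For $f\in F$ we have $D(Nf)=y_i$ for some $i$, and there is $y\in A_i$ with $\Phi y=\Phi Sf$. Then $Sf-y\in(A-A)\cap\ker\Phi$ and $\|y-y_i\|_Y\le\eta$. Taking infima over $\Phi$ and $\eta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
The case $n=0$ is trivial. Let $\tilde g$ be an independent standard Gaussian vector in $\R^n$, and put
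\[
\chi(r):=\mathsf I(Z;Z+r\tilde g)=\mathsf h(Z+r\tilde g)-\mathsf h(r\tilde g).
\]
Gaussian laws maximize entropy for a given second moment, so
\[
0\le\chi(r)\le\frac n2\ln\Bigl(1+\frac{\E|Z|^2}{nr^2}\Bigr).
\]
Write $Z=a_{\xi_0}+\tau Z'$, where $Z'$ has the law of $Z$ and is independent of $\xi_0$. The scaling rule for differential entropy gives
\[
\mathsf I(\xi_0;Z+r\tilde g)=\mathsf h(Z+r\tilde g)-\mathsf h(\tau Z'+r\tilde g)=\chi(r)-\chi(r/\tau).
\]
Summing over $r=\tau,\dots,\tau^J$, we obtain
\[
\sum_{j=1}^J\mathsf I(\xi_0;Z+\tau^j\tilde g)\le\chi(\tau^J)\le Jn\ln(1/\tau)+O(1)\qquad(J\to\infty).
\]
By lower semicontinuity, $\liminf_j\mathsf I(\xi_0;Z+\tau^j\tilde g)\ge\mathsf I(\xi_0;Z)$. Divide by $J$ and let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:packing}]
Put $\tau:=\delta/(4\Delta)$, take $\xi_j$ as in Lemma \ref{lem:info}, and define the random input
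\[
f:=(1-\tau)\sum_{j\ge0}\tau^jf_{\xi_j}.
\]
It is a convex combination of $f_1,\dots,f_q$, so $f\in F$. Moreover, $\|Sf-Sf_{\xi_0}\|_Y\le\tau\Delta=\delta/4$.

Take a randomized sketch with error below $\delta/12$. By Fubini's theorem and Markov's inequality, one of its realizations $(N,D)$ satisfies $\|Sf-D(Nf)\|_Y<\delta/4$ with probability at least $2/3$ over $f$. On this event $Sf_{\xi_0}$ is the unique point among $Sf_1,\dots,Sf_q$ nearest to $D(Nf)$. Fano's inequality and Lemma \ref{lem:info}, with $a_i=(1-\tau)Nf_i$, give
\[
\tfrac23\ln q-\ln2\le\mathsf I(\xi_0;Nf)\le n\ln(4\Delta/\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quant}]
Let $E$ be an event of positive probability and put $v:=\E[g\mid E]$. By Jensen's inequality,
\[
e^{|v|^2}\le\E[e^{\langle v,g\rangle}\mid E]\le e^{|v|^2/2}/\mathbb P(E).
\]
Hence $|v|^2\le2\ln(1/\mathbb P(E))$. Apply this to the level sets of $Q$. Since the Shannon entropy of $Q$ is at most $k\ln2$, the vector $\bar g:=\E[g\mid Q]$ satisfies $\E|\bar g|^2\le2k\ln2\le2k$.

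The matrix $\Sigma:=\E[\bar g\bar g^\top]$ therefore has $0\preceq\Sigma\preceq I$ and $\Tr\Sigma\le2k$. Conditional expectation minimizes the mean squared error, so
\[
\E|\Gamma g-Q|^2\ge\E|\Gamma(g-\bar g)|^2=\Tr(\Gamma^\top\Gamma)-\Tr(\Gamma^\top\Gamma\Sigma).
\]
In an eigenbasis of $\Gamma^\top\Gamma$, the diagonal entries of $\Sigma$ lie in $[0,1]$ and sum to at most $2k$. Thus $\Tr(\Gamma^\top\Gamma\Sigma)\le\sum_{j\le2k}s_j^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spectral}]
Write $\|x\|_{L^2}:=(\E|x(g)|^2)^{1/2}$. For every $r>\Lambda$, one ball of radius $r$ covers the symmetric set $U$. Hence $U\subset\Lambda B_2^m$ and
\[
\|x\|_{L^2}\le R:=\min\{1,\Lambda\}.
\]
The degree-one Hermite component of $x$ is $x_1(g)=\Gamma g$. In particular, $\sum_js_j^2\le R^2$.

We first approximate $x_1$ by a function with values in a dilate of $U$. Fix an integer $d\ge1$. Bernstein's inequality says that $|p'(0)|\le d\max_{[-1,1]}|p|$ for every polynomial $p$ of degree at most $d$. By finite-dimensional separation, there are finitely many points $\rho_i\in[-1,1]$ and real weights $\beta_i$ with $\sum_i|\beta_i|\le d$ such that $p'(0)=\sum_i\beta_ip(\rho_i)$ for all such $p$. Define
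\[
\tilde x:=2\sum_i\beta_iP_{\rho_i/2}\,x .
\]
Each $P_\rho x$ takes values in the closed convex set $U$. Since $U$ is symmetric, $\tilde x$ takes values in $2dU$. Mehler's formula gives
\[
\tilde x=x_1+\sum_{j>d}2^{1-j}\Bigl(\sum_i\beta_i\rho_i^j\Bigr)x_j,
\]
and orthogonality then gives $\|\tilde x-x_1\|_{L^2}\le d\,2^{-d}R$.

For an integer $k\ge1$, the set $2dU$ is covered by $2^k$ balls of radius $2d\Lambda k^{-\alpha}$. Let $Q$ be the center of the first ball that contains $\tilde x(g)$. Lemma \ref{lem:quant} yields
\begin{equation}\label{eq:tail}
\Bigl(\sum_{j>2k}s_j^2\Bigr)^{1/2}\le2d\Lambda k^{-\alpha}+d\,2^{-d}R .
\end{equation}

Put $k_0:=\lceil\Lambda^{1/\alpha}\rceil$. Considering $\Lambda\ge1$ and $\Lambda<1$ separately, we find that
\[
\Lambda k_0^{-\alpha}\le R,\qquad k_0R\le2\Lambda^{1/\alpha}.
\]
For $i\ge0$, apply \eqref{eq:tail} with $k_i:=2^ik_0$ and $d_i:=1+\lceil\alpha i\rceil$. Its right-hand side is then at most $3d_i2^{-\alpha i}R$.

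By H\"older's inequality, $\sum_{j\in\mathcal I}s_j^{2/3}\le|\mathcal I|^{2/3}(\sum_{j\in\mathcal I}s_j^2)^{1/3}$ for every finite index set $\mathcal I$. We use this on $\{1,\dots,2k_0\}$ and on the blocks $\{2k_i+1,\dots,4k_i\}$ to obtain
\[
\sum_js_j^{2/3}\le(2k_0R)^{2/3}\Bigl[1+\sum_{i\ge0}\bigl(3d_i2^{(1-\alpha)i}\bigr)^{2/3}\Bigr].
\]
The series converges because $\alpha>1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:position}]
For $u>0$ define
\begin{equation}\label{eq:phi}
\varphi(u):=\min_{B\in\mathcal B}\Bigl\{\Psi(uB^{-1}K)-\frac1m\ln|\det B|\Bigr\}.
\end{equation}
Both terms are nonnegative, the second by Hadamard's inequality. The objective is continuous and tends to infinity as $\det B\to0$, so the minimum is attained. It suffices to bound $\varphi(u)$. We derive a bound on $\varphi'(u)$ from the optimality of the minimizer and then integrate it.

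\medskip\noindent\emph{Step 1: the first variation of $\Psi$.}
Fix $u$, let $B$ be a minimizer with rows $b_1^\top,\dots,b_m^\top$, and put $U:=uB^{-1}K$. The unique maximizer of $\langle g,z\rangle-|z|^2/2$ over $U$ is the Euclidean projection $\pi(g)$ of $g$ onto $U$. The map $\pi$ is $1$-Lipschitz, and it is odd because $U$ is symmetric.

For any $m\times m$ matrix $H$,
\[
\langle g,(I+tH)z\rangle-\tfrac12|(I+tH)z|^2
=\langle g,z\rangle-\tfrac12|z|^2+t\langle g-z,Hz\rangle-\tfrac{t^2}2|Hz|^2 .
\]
The set $U$ is compact and the maximizer at $t=0$ is unique. Hence the maximum over $z\in U$ has derivative $\langle g-\pi(g),H\pi(g)\rangle$ at $t=0$. For $|t|\le1$ its difference quotients are bounded by a constant times $1+|g|$. Dominated convergence gives
\begin{equation}\label{eq:variation}
\Psi((I+tH)U)=\Psi(U)+t\Tr(HM)+o(t),\qquad M:=\E\bigl[\pi(g)(g-\pi(g))^\top\bigr].
\end{equation}
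Since $0\in U$, we have $\langle g-\pi(g),\pi(g)\rangle\ge0$. Thus $\theta:=\Tr M\ge0$.

\medskip\noindent\emph{Step 2: the optimality condition.}
Put $W:=M+I/m$, and replace $B$ by $B(I+tH)^{-1}$. By \eqref{eq:variation}, the objective in \eqref{eq:phi} changes by $t\Tr(HW)+o(t)$. The squared norm of the $i$th row becomes $|b_i|^2-2t\,b_i^\top Hb_i+O(t^2)$.

If $b_i^\top Hb_i>0$ for every $i$ with $|b_i|=1$, the new matrix lies in $\mathcal B$ for small $t>0$, and so $\Tr(HW)\ge0$. Replacing $H$ by $H+\eta I$ and letting $\eta\downarrow0$, we obtain the same conclusion when the inequalities are not strict. Farkas' lemma now gives
\[
W=\sum_{i:|b_i|=1}w_i\,b_ib_i^\top,\qquad w_i\ge0 .
\]
Set $w_i:=0$ for the remaining indices. Taking traces gives $\sum_iw_i=1+\theta$. Hence $\mu_i:=w_i/(1+\theta)$ defines a probability measure on $\{1,\dots,m\}$. With $D_\mu:=\operatorname{diag}(\mu_1,\dots,\mu_m)$, we have
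\begin{equation}\label{eq:kkt}
M+\frac1mI=W=(1+\theta)B^\top D_\mu B .
\end{equation}
In particular, $M$ is symmetric and $W\succeq0$.

\medskip\noindent\emph{Step 3: using the entropy in $L^2(\mu)$.}
Define $x(g):=D_\mu^{1/2}B\pi(g)$. This map takes values in $uD_\mu^{1/2}K$. By Assumption \ref{a:unif}, that set satisfies the covering hypothesis of Lemma \ref{lem:spectral} with $\Lambda=uL$.

Each function $g\mapsto\langle b_i,\pi(g)\rangle$ is $1$-Lipschitz and has mean zero. The Poincar\'e inequality therefore gives
\[
\E|x(g)|^2=\sum_i\mu_i\,\E\langle b_i,\pi(g)\rangle^2\le1 .
\]
By Lemma \ref{lem:spectral}, the singular values $s_j$ of $\Gamma:=\E[x(g)g^\top]$ satisfy
\begin{equation}\label{eq:sigma}
\sigma:=\sum_js_j^{2/3}\le C_\alpha(uL)^{2/(3\alpha)}.
\end{equation}

\medskip\noindent\emph{Step 4: bounding $\theta$.}
Let
\[
J:=\E[\pi(g)g^\top]=M+\E[\pi(g)\pi(g)^\top].
\]
By \eqref{eq:kkt}, $J$ is symmetric and $J\succeq W-I/m$. Also $\Gamma=D_\mu^{1/2}BJ$, so $(1+\theta)\Gamma^\top\Gamma=JWJ$. The singular values of $JW^{1/2}$ are thus $\sqrt{1+\theta}\,s_j$.

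Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $W$, and suppose that $\lambda_j>1/m$. Let $v$ be a unit vector in the span of the first $j$ eigenvectors. The vector $y:=W^{1/2}v$ lies in the same span and has $|y|\ge\lambda_j^{1/2}$. Consequently,
\[
|JW^{1/2}v|\ge\frac{\langle Jy,y\rangle}{|y|}\ge\Bigl(\lambda_j-\frac1m\Bigr)|y|\ge\Bigl(\lambda_j-\frac1m\Bigr)^{3/2}.
\]
The max--min formula for singular values gives
\[
\lambda_j-\frac1m\le(1+\theta)^{1/3}s_j^{2/3}.
\]
This inequality is trivial when $\lambda_j\le1/m$. Summing it over $j\le m$ yields $\theta\le(1+\theta)^{1/3}\sigma$.

If $\theta\le1$, it follows that $\theta\le2^{1/3}\sigma$. If $\theta>1$, it follows that $\theta\le\sqrt2\,\sigma^{3/2}$. Together with \eqref{eq:sigma}, this gives
\begin{equation}\label{eq:theta}
\theta\le C_\alpha\bigl((uL)^{2/(3\alpha)}+(uL)^{1/\alpha}\bigr).
\end{equation}

\medskip\noindent\emph{Step 5: integration in $u$.}
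For $t\ge1$ and any compact convex set $U'$ that contains $0$, the definition of $\Psi$ gives $\Psi(U')\le\Psi(tU')\le t\Psi(U')$. The determinant term in \eqref{eq:phi} is nonnegative, so
\[
\varphi(u)\le\varphi(tu)\le t\varphi(u).
\]
Hence $\varphi$ is locally Lipschitz on $(0,\infty)$. Taking $B=I$ shows that $0\le\varphi(u)\le\Psi(uK)\to0$ as $u\downarrow0$.

Now use the minimizer for $u$ as a candidate for $(1+t)u$. By \eqref{eq:variation} with $H=I$,
\[
\varphi((1+t)u)\le\varphi(u)+t\theta+o(t).
\]
At every point where $\varphi$ is differentiable, \eqref{eq:theta} therefore gives
\[
u\varphi'(u)\le C_\alpha\bigl((uL)^{2/(3\alpha)}+(uL)^{1/\alpha}\bigr).
\]
Dividing by $u$ and integrating from $0$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
For $n=0$, use $\|y\|_\infty\le L$. Let $n\ge1$, and choose $u$ so that $(uL)^{1/\alpha}=\kappa n$, where $\kappa>0$ depends only on $\alpha$. If $\kappa$ is small enough, Proposition \ref{prop:position} provides $B\in\mathcal B$ for which $U:=uB^{-1}K$ satisfies
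\[
\Psi(U)\le C_\alpha(\kappa^{2/3}+\kappa)n\le n/5 .
\]
Put $r:=\sqrt{2n/5}$ and $\Omega:=\{v\in\R^m:|v|=1,\ rv\in U\}$. If $\Omega$ is nonempty, then
\[
r\,\E\max_{v\in\Omega}\langle g,v\rangle-\frac{r^2}2\le\Psi(U)\le\frac{r^2}2,
\]
and so
\[
\E\max_{v\in\Omega}\langle g,v\rangle\le r<\sqrt{n/2}\le\frac n{\sqrt{n+1}} .
\]
By \eqref{eq:gordon}, there is an $n\times m$ matrix $G$ whose kernel does not meet $\Omega$. If $\Omega$ is empty, any $G$ has this property.

Since $U$ is convex and contains $0$, every $z\in U\cap\ker G$ has $|z|<r$. Set $\Phi:=GB^{-1}$. For $y\in K\cap\ker\Phi$, inequality \eqref{eq:dominate} gives
\[
\|y\|_\infty\le|B^{-1}y|\le\frac ru\le\kappa^{-\alpha}L\,n^{1/2-\alpha}\le C_\alpha L(n+1)^{1/2-\alpha}.\qedhere
\]
\end{proof}

\end{document}
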